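# Approximating All Partial Optimal Transports with Õ(1/ε) Greedy Sweeps via Batched Cutting Planes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Push-relabel and auction solvers for Partial Optimal Transport (POT) read the cost matrix through greedy sweeps, which compute maximal matchings among the entries selected by dual potentials. Their analyses give $O(1/\varepsilon^2)$ sweeps. For costs in $[0,1]$ and marginals of mass at most one, we show that $\varepsilon^{-1}\mathrm{polylog}(n/\varepsilon)$ sweeps yield $\varepsilon$-approximate plans for every transported mass at once. The solver is deterministic, and the sweeps may scan in adversarial order. For integer costs we also obtain relative-error guarantees, with polylogarithmic dependence on the ranges of costs and masses. For unweighted bipartite matching with additive error $\varepsilon n$, sweeps on induced subgraphs suffice, and in that model our bound is optimal up to polylogarithmic factors. The main tool is a cutting-plane method for transport duals whose progress is proportional to the size of the violated matching it receives.**

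## I. Introduction

Partial Optimal Transport moves a prescribed amount of mass between two measures at least cost [2]. It is used when marginals are unbalanced or contain outliers [3]. The paper [1] gives two solvers: a sparse accelerated gradient method with rate $1/\varepsilon$, and a combinatorial method, CombiPOT, with rate $1/\varepsilon^2$. It closes by asking whether a solver built directly on the greedy step could do better.

CombiPOT inherits its rate from Lahn, Raghvendra and Zhang [4], whose algorithm computes $O(1/\varepsilon^2)$ maximal matchings. The auction of Assadi, Liu and Tarjan [5] has the same count; see [6] for a hard instance. Methods with about $1/\varepsilon$ iterations are known, but they use other access to the costs: weighted row and column sums [7, 8], random samples of entries [9], or shortest-path searches [10, 11]. A maximal matching supplies none of these, since it may always favor the least useful entries. Its appeal is that it can be computed in many models, so the number of calls to it is studied in its own right [12, 13]. For queries on induced subgraphs, Khalil and Konrad [13] proved a lower bound of $\Omega(1/\varepsilon)$. We know of no earlier solver that approaches this count with queries described by potentials or vertex sets.

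Our approach treats each returned entry as a cutting plane for the dual. Blikstad et al. [14] solve bipartite matching with $O(n\log n)$ cuts, added one at a time. They ask whether finding more violated constraints per iteration can reduce the number of iterations. A volume argument does not show this, because many disjoint constraints can remove almost the same part of the feasible region. We replace volume by a potential that credits each of them.

The contributions are as follows.

- We give a cutting-plane method for transport duals that receives only $n\,\mathrm{polylog}(n)$ constraints in total, provided that they arrive in vertex-disjoint batches and have inverse-polynomial violation relative to the dual range. Batches of size $b$ therefore need $(n/b)\,\mathrm{polylog}(n)$ iterations (Theorem 3.1).
- For normalized costs and marginals, $O(\varepsilon^{-1}\log^3(1/\varepsilon)\log^3(n/\varepsilon))$ sweeps solve POT to additive error $\varepsilon$ for all masses simultaneously (Theorem 4.1). For polynomially bounded data, the other work takes randomized time $n^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ (Proposition 4.2).
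- For integer costs, a similar count gives a $(1-\varepsilon)$-approximate maximum-weight bipartite matching, or a plan that moves mass at least $(1-\varepsilon)s$ at no more than the optimal cost for mass $s$ (Theorem 4.3).
- With induced-subgraph queries, the complexity of bipartite matching to additive error $\varepsilon n$ is $1/\varepsilon$ up to polylogarithmic factors (Theorem 5.1).

These results concern the number of greedy steps. They improve on $1/\varepsilon^2$ once $1/\varepsilon$ exceeds a fixed power of $\log n$. They do not improve on the sequential time of exact minimum-cost flow algorithms [19].

## II. Preliminaries

### A. Notation

The set $V$ consists of $n$ rows, indexed by $i$, and $n$ columns, indexed by $j$. The marginals $\mathbf r,\mathbf c$ have positive entries, and $\mathbf m=(\mathbf r,\mathbf c)\in\mathbb R^V$. A *subplan* is a matrix $\mathbf X\ge0$ with $\mathbf X\mathbf 1\le\mathbf r$ and $\mathbf X^\top\mathbf 1\le\mathbf c$. Its total mass is $|\mathbf X|$. We write $\mathrm{KL}$ for relative entropy, and take $0<\varepsilon\le1/2$.

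### B. Partial Optimal Transport Formulation

For $0\le s\le\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$, let $\mathrm{OPT}(s)$ be the minimum of $\langle\mathbf C,\mathbf X\rangle$ over subplans of mass $s$. A subplan of mass $s$ is *$\varepsilon$-approximate* if its cost is at most $\mathrm{OPT}(s)+\varepsilon$.

We use the Lagrangian form of [2], in which each transported unit earns a reward $\lambda$. By linear programming duality,

$$g(\lambda):=\max_{\mathbf X}\big(\lambda|\mathbf X|-\langle\mathbf C,\mathbf X\rangle\big)=\min\{\langle\mathbf m,\mathbf z\rangle:\ \mathbf z\ge0,\ z_i+z_j\ge\lambda-C_{ij}\ \ \forall i,j\}.\tag{1}$$

A feasible $\mathbf z$ in (1) is a *$\lambda$-cover*. For a set $H$ of entries, $g_H(\lambda)$ is the value of (1) when $\mathbf X$ is supported on $H$, or equivalently when only the constraints of $H$ are imposed.

### C. Greedy Sweeps

*Definition 1:* A call $\mathrm{Sweep}(\mathbf z,\lambda)$ scans the entries in an arbitrary order. At each *admissible* entry, meaning $C_{ij}+z_i+z_j\le\lambda$, it ships as much as the remaining capacities of $i$ and $j$ allow. It returns the resulting subplan $\mathbf F$ and the costs on its support. The initial capacities are $\mathbf m$ unless smaller ones are specified.

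A sweep returns at most $2n$ entries, and afterwards every admissible entry has a saturated endpoint. With unit masses it is the greedy maximal matching algorithm. Our solvers know an upper bound on the costs and otherwise see $\mathbf C$ only through sweeps.

## III. Batched Cutting Planes

### A. The Cutting Game

Fix $M\ge\|\mathbf m\|_1$ and $0<\eta\le R$. A *constraint* $e$ joins a row $i$ to a column $j$ and has slack $\sigma_e(\mathbf z)=z_i+z_j-w_e$ for some real $w_e$. It holds when its slack is nonnegative.

The game starts from a nonempty compact convex set $K_1\subset\mathbb R^V$ inside an axis-parallel cube of side $R$. Round $t$ has three steps.

1. The solver announces $\mathbf z_t\in K_t$.
2. The opponent returns a finite *batch* of constraints with weights $F_e>0$. These satisfy $\sum_{e\ni v}F_e\le m_v$ for every $v$, and each has violation $\nu_e:=-\sigma_e(\mathbf z_t)\ge\eta$.
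3. The opponent either ends the game or *completes* the round by naming a nonempty compact convex set $K_{t+1}\subseteq K_t$ on which the whole batch holds.

Set $S=3+\log_2(R/\eta)$ and $L=2+\log(4nR/\eta)$.

*Theorem 3.1:* In both statements, the sum is over the batches of all completed rounds.

- (a) A deterministic strategy guarantees $\sum F_e=O(MSL^3)$.
- (b) If $K_1\subseteq\{\mathbf z\in[0,R]^V:\langle\mathbf m,\mathbf z\rangle\le B\}$ and $\eta M\le B$, a deterministic strategy guarantees $\sum F_e\nu_e=O(BSL^2)$.

### B. The Strategy

The *scales* are the numbers $h=\eta,2\eta,4\eta,\dots$ below $4R$. There are at most $S$ of them. Put $q=1-1/L$. The *length* of a constraint at scale $h$ is

$$\ell_h(e,\mathbf z)=\big(\sigma_e(\mathbf z)/(64h)\big)^q.$$

Add a ground vertex $o$. Define a probability vector $\mu$ by $\mu_v=\eta/(4nR)$ for $v\in V$ and $\mu_o=1-\eta/(2R)$. Every distribution $\pi$ on $V\cup\{o\}$ satisfies $0\le\mathrm{KL}(\pi\|\mu)\le L$.

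For each scale $h$ and each $v\in V$, the solver maintains a distribution over walks starting at $v$. The walks use known constraints as undirected edges. Let $\Lambda_{h,v}(\mathbf z)$ be the expected length of the walk and $\pi_{h,v}$ the law of its endpoint. For a nondecreasing positive function $\omega$, the potential is

$$\Psi(\mathbf z)=\sum_h\omega(h)\sum_{v\in V}m_v\Big[\Lambda_{h,v}(\mathbf z)+\mathrm{KL}(\pi_{h,v}\|\mu)\Big].\tag{2}$$

It is nonnegative and concave on the current set $K_t$. The two parts of the theorem differ only in their initialization.

- For (a), take $\omega\equiv1$, let every walk be empty, and put $\bar\psi=MSL$.
- For (b), take $\omega(h)=h$ and $\bar\psi=6BS$. Join each $v$ to $o$ by an edge of slack $z_v$, and let the walk of $v$ be that edge.

After a batch, the solver chooses $\alpha=(a_{e,h},b_{e,h})$ with $a_{e,h},b_{e,h}\ge0$ and $a_{e,h}+b_{e,h}\le1$. The new walk of $v$ at scale $h$ is drawn from the following mutually exclusive options, where $e=\{v,u\}$ ranges over the batch constraints at $v$.

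- *Mix*, with probability $F_ea_{e,h}/m_v$: by a fair coin, either take an old walk of $v$, or cross $e$ and take an old walk of $u$.
- *Restart*, with probability $F_eb_{e,h}/m_v$: take the empty walk.
- With the remaining probability, take an old walk of $v$.

The choice of $\alpha$ is guided by

$$\Phi(\alpha,\mathbf z)=\Psi(\mathbf z)+\sum_h\omega(h)\sum_{e=\{i,j\}}F_e\Big[a_{e,h}\big(\ell_h(e,\mathbf z)-\tfrac14\big)+b_{e,h}\big(2L-\Lambda_{h,i}(\mathbf z)-\Lambda_{h,j}(\mathbf z)\big)\Big].\tag{3}$$

**Algorithm 1** Round $t$ of the strategy, with tolerance $\xi_t=\bar\psi/t^2$

1. Announce $\mathbf z_t\in K_t$ maximizing $\Psi$ to within $\xi_t$. Receive the batch and $K_{t+1}$.
2. For each batch constraint $e=\{i,j\}$ and scale $h$, *mark* $(e,h)$ if $\|\pi_{h,i}-\pi_{h,j}\|_1>3/2$. Leave it unmarked if this norm is below $1$. Otherwise do either.
3. Among $\alpha$ with $a_{e,h}=0$ on unmarked pairs, minimize $\max_{\mathbf z\in K_{t+1}}\Phi(\alpha,\mathbf z)$ to within $\xi_t$.
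4. Update the walks using $\alpha$.

The full proofs of all results are in the Appendix.

*Proof sketch:*

Step 1: Fix a possible next point. Assign each batch constraint the scale at which its slack changes.

Step 2: If the walks from its endpoints end in different places, mixing lowers the entropy term. If they are long, restarting lowers the length term.

Step 3: Otherwise the endpoints are joined by short walks along which the slacks must change. Strict concavity then forces $\Psi$ down.

Step 4: The gains add up because the batch respects the masses. The minimax theorem gives one $\alpha$ that works for every next point. ■

*Remark 3.2:* Mixing along matchings comes from the cut-matching game [15], and measuring it by entropy is due to Khandekar, Khot, Orecchia and Vishnoi [16]. Restarts resemble the dropping of constraints in Vaidya's method [17]. The new ingredient is the concave length term, which ties the walks to the dual point.

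## IV. A Greedy Solver for POT

### A. All Transported Masses at Once

Let $\mathbf C^H$ agree with $\mathbf C$ on $H$ and equal $1$ elsewhere.

*Theorem 4.1:* Let $0\le C_{ij}\le1$ and $\|\mathbf r\|_1,\|\mathbf c\|_1\le1$. Algorithm 2 is deterministic and makes

$$O\big(\varepsilon^{-1}\log^3(1/\varepsilon)\log^3(n/\varepsilon)\big)$$

sweeps. For every feasible mass $s$, any optimal plan of mass $s$ for $\mathbf C^H$ is $\varepsilon$-approximate for $\mathbf C$.

These plans are exactly feasible. A basic one is supported on a forest, so it has at most $2n-1$ nonzero entries. Approximating all masses together was studied in [11] using shortest-path searches.

**Algorithm 2** Greedy POT

Input: marginals $\mathbf r,\mathbf c$; accuracy $\varepsilon$.

1. Set $k=\lceil\log_2(2/\varepsilon)\rceil$, $H=\emptyset$ and $\mathbf z^0=\mathbf 0$. Let $\eta$ be the largest power of two not exceeding $\varepsilon/(12k)$.
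2. For $p=1,\dots,2^k-1$, perform steps 3–5.
3. Let $p'$ be $p$ with its lowest nonzero binary digit cleared. Put $\lambda_p=p/2^k$ and $R=(p-p')/2^k$. For the current $H$, write
$$Q_H=\{\mathbf z:\ \mathbf z^{p'}\le\mathbf z\le\mathbf z^{p'}+R\mathbf 1,\ \ z_i+z_j\ge\lambda_p-C_{ij}\text{ on }H\}.$$
4. Set $\mathbf z^p=\mathbf z^{p'}+R\mathbf 1_{\rm rows}$ and $\tau=\langle\mathbf m,\mathbf z^p\rangle$. Start a new game with strategy (a) and $M=2$.
5. While $\min_{Q_H}\langle\mathbf m,\mathbf z\rangle\le\tau-\eta$:
   - Give the strategy the set $Q_H\cap\{\langle\mathbf m,\mathbf z\rangle\le\tau\}$ and receive $\mathbf z$.
   - Return the batch $\mathbf F=\mathrm{Sweep}(\mathbf z,\lambda_p-\eta)$, and add its support to $H$.
   - If $|\mathbf F|<\eta/(2R)$, set $\mathbf z^p=\mathbf z+\eta\mathbf 1_{\rm rows}+R\mathbf 1_{\rm saturated}$, round its entries up to multiples of $\eta$, and lower $\tau$ by $\eta$.

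Output: $H$ and its costs.

*Proof sketch:*

Step 1: A sweep of small mass gives a cover and lowers $\tau$. Theorem 3.1(a) limits the number of other sweeps.

Step 2: When $\lambda$ grows by $R$, a nearly optimal cover needs to move by at most $R$. The number of sweeps for this step is proportional to $R$, up to logarithms.

Step 3: The values of $R$ sum to $k/2$, and errors accumulate along at most $k$ steps. ■

*Proposition 4.2:* Suppose also that the entries of $\mathbf r,\mathbf c,\mathbf C$ have a common denominator polynomial in $n$. With unit-cost arithmetic, the work of Algorithm 2 outside the sweeps can be done in time $n^{1+o(1)}\mathrm{poly}(1/\varepsilon)$, with high probability.

### B. Relative Error

An additive guarantee says little when $s$ or $\mathrm{OPT}(s)$ is small. Theorem 3.1(b) handles this case.

*Theorem 4.3:* Let $\Gamma\ge1$ be an integer, let the costs be integers in $[0,\Gamma]$, and put $N=\|\mathbf m\|_1/\min_vm_v$. There are deterministic algorithms with the following guarantees.

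- (a) For an integer $1\le\lambda\le\Gamma$, $O(\varepsilon^{-1}\log^4(N\Gamma/\varepsilon))$ sweeps give a subplan with $\lambda|\mathbf X|-\langle\mathbf C,\mathbf X\rangle\ge(1-\varepsilon)g(\lambda)$.
- (b) For a feasible $s$, $O(\varepsilon^{-1}\log^5(N\Gamma/\varepsilon))$ sweeps give a subplan with $|\mathbf X|\ge(1-\varepsilon)s$ and $\langle\mathbf C,\mathbf X\rangle\le\mathrm{OPT}(s)$.

For unit masses we have $N=2n$, and part (a) is a $(1-\varepsilon)$-approximation of maximum-weight bipartite matching.

## V. Matching with Induced-Subgraph Queries

Let $G$ be a bipartite graph with $n$ vertices per side. In the model of [13], a query names a set $I$ of rows and a set $J$ of columns, and receives a maximal matching of $G[I,J]$.

*Theorem 5.1:*

- (a) A deterministic algorithm finds a matching within $\varepsilon n$ of maximum using $O(\varepsilon^{-1}\log(1/\varepsilon)\log^3(n/\varepsilon))$ queries. The answers contain $O(n\log(1/\varepsilon)\log^3(n/\varepsilon))$ edges in total.
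- (b) Let $n=pd$ for positive integers $p<1/\varepsilon$ and $d\ge3$. Every randomized algorithm making fewer than $p$ queries achieves this accuracy with probability at most $1/d$ on some graph with a perfect matching, under a fixed scan order.

Part (b) is a randomized form of the lower bound of [13], included for completeness.

## VI. Conclusions and Future Works

The quadratic dependence on $1/\varepsilon$ in greedy transport solvers can be removed at the price of polylogarithmic factors. It suffices to choose the potentials by maximizing a separable concave function on the entries already found. For induced-subgraph queries, the resulting exponent is optimal. That lower bound does not cover sweeps with arbitrary real potentials, and we do not determine whether they allow a smaller exponent. We have not optimized the logarithmic factors or tested the method experimentally.

## References

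[1] "Faster partial optimal transport computation with combinatorial and sparse solvers," manuscript.

[2] L. Caffarelli and R. McCann, "Free boundaries in optimal transport and Monge–Ampère obstacle problems," *Ann. of Math.*, 2010.

[3] L. Chapel, M. Alaya, and G. Gasso, "Partial optimal transport with applications on positive-unlabeled learning," *NeurIPS*, 2020.

[4] N. Lahn, S. Raghvendra, and K. Zhang, "A combinatorial algorithm for approximating the optimal transport in the parallel and MPC settings," *NeurIPS*, 2023.

[5] S. Assadi, S. C. Liu, and R. Tarjan, "An auction algorithm for bipartite matching in streaming and massively parallel computation models," *SOSA*, 2021.

[6] C. Konrad, K. Naidu, A. Walton, and E. Wang, "On the Assadi–Liu–Tarjan auction algorithm for bipartite matching: Simplification, alternative analysis, and hard instance," *ESA*, 2026.

[7] A. Jambulapati, A. Sidford, and K. Tian, "A direct Õ(1/ε) iteration parallel algorithm for optimal transport," *NeurIPS*, 2019.

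[8] A. D. Nguyen et al., "On partial optimal transport: Revising the infeasibility of Sinkhorn and efficient gradient methods," *AAAI*, 2024.

[9] S. Assadi, "A simple (1−ε)-approximation semi-streaming algorithm for maximum (weighted) matching," *SOSA*, 2024.

[10] N. Lahn, D. Mulchandani, and S. Raghvendra, "A graph theoretic additive approximation of optimal transport," *NeurIPS*, 2019.

[11] A. Phatak, S. Raghvendra, C. Tripathy, and K. Zhang, "Computing all optimal partial transports," *ICLR*, 2023.

[12] S. Mitrović and W.-H. Sheu, "A framework for boosting matching approximation: Parallel, distributed, and dynamic," arXiv:2503.01147.

[13] L. K. binti Khalil and C. Konrad, "Constructing large matchings via query access to a maximal matching oracle," *FSTTCS*, 2020.

[14] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai, "Nearly optimal communication and query complexity of bipartite matching," *FOCS*, 2022.

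[15] R. Khandekar, S. Rao, and U. Vazirani, "Graph partitioning using single commodity flows," *J. ACM*, 2009.

[16] R. Khandekar, S. Khot, L. Orecchia, and N. Vishnoi, "On a cut-matching game for the sparsest cut problem," UC Berkeley technical report, 2007.

[17] P. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, 1996.

[18] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[19] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *FOCS*, 2022.

[20] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," *FOCS*, 2022.

[21] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, 2006.

## VII. Appendix: Proofs of Theorems and Lemmas

### A. Curvature Along a Short Walk

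For $x,x'\ge0$, let $D(x,x')=\big(\frac{x+x'}2\big)^q-\frac{x^q+x'^q}2$. This is nonnegative by concavity.

*Lemma 1:* There is an absolute constant $0<c_0\le1$ with the following property. If finitely many nonnegative numbers satisfy $\sum_l(x'_l)^q\le20L$ and $\sum_l|x_l-x'_l|\ge1/128$, then $\sum_lD(x_l,x'_l)\ge c_0/L^2$.

*Proof:* The derivative of $D$ in $x$ has the sign of $x-x'$. Moving each $x_l$ toward $x'_l$, we may therefore assume $\sum_l|x_l-x'_l|=1/128$. Drop the terms with $x_l=x'_l$, and put $u_l=\max(x_l,x'_l)$. Since $q\le1$,

$$\sum_lu_l\le(20L)^{1/q}+1\le(21L)^{1/q}.$$

On $(0,u_l]$, the second derivative of $x^q$ is at most $-q(1-q)u_l^{q-2}$. Together with Cauchy–Schwarz, this gives

$$\sum_lD(x_l,x'_l)\ge\frac{q(1-q)}8\sum_l\frac{(x_l-x'_l)^2}{u_l^{2-q}}\ge\frac{q(1-q)}{8\cdot128^2\,(\sum_lu_l)^{2-q}}.$$

Finally, $L\ge2$ implies $q(1-q)\ge1/(2L)$ and $(21L)^{(2-q)/q}=(21L)^{1+2/(L-1)}=O(L)$. ■

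### B. Proof of Theorem 3.1

Fix a completed round $t$. Let $\Psi$ and $\Psi^+$ be the potentials before and after the update. Put $\psi_t=\max_{K_t}\Psi$ and $\kappa=c_0/(4L^2)\le1/8$. All edges of old walks have nonnegative slack on $K_t$, and all edges of new walks have nonnegative slack on $K_{t+1}$.

*Lemma 2:* For every allowed $\alpha$, the difference $\Phi(\alpha,\cdot)-\Psi^+$ is a nonnegative constant on $K_{t+1}$.

*Proof:* Fix a scale and omit it from the notation. Expected length is linear in the walk distribution, and relative entropy is convex in it. We can thus treat the options separately, exactly for the lengths and as an upper bound for the entropies.

Mixing along $e=\{i,j\}$ changes the mass-weighted length by

$$\tfrac12F_ea_e\big[(\ell(e,\mathbf z)+\Lambda_j-\Lambda_i)+(\ell(e,\mathbf z)+\Lambda_i-\Lambda_j)\big]=F_ea_e\,\ell(e,\mathbf z).$$

With $\bar\pi=(\pi_i+\pi_j)/2$, its entropy contribution is at most $F_ea_e$ times

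$$2\,\mathrm{KL}(\bar\pi\|\mu)-\mathrm{KL}(\pi_i\|\mu)-\mathrm{KL}(\pi_j\|\mu)=-\mathrm{KL}(\pi_i\|\bar\pi)-\mathrm{KL}(\pi_j\|\bar\pi).$$

By Pinsker's inequality this is at most $-\|\pi_i-\pi_j\|_1^2/4$, hence at most $-1/4$ for a marked pair.

Restarting changes the length by $-F_eb_e(\Lambda_i+\Lambda_j)$ and the entropy by at most $2LF_eb_e$. These are the terms of (3), and the entropies do not depend on $\mathbf z$. ■

*Lemma 3:* For every $\mathbf z'\in K_{t+1}$, some allowed $\alpha$ satisfies

$$\Phi(\alpha,\mathbf z')\le\psi_t+\xi_t-\kappa\sum_eF_e\,\omega(\nu_e).$$

*Proof:* Write $\mathbf z=\mathbf z_t$ and $\bar{\mathbf z}=(\mathbf z+\mathbf z')/2\in K_t$. Let

$$G_{h,v}=\Lambda_{h,v}(\bar{\mathbf z})-\tfrac12\Lambda_{h,v}(\mathbf z)-\tfrac12\Lambda_{h,v}(\mathbf z')\ge0.$$

We have $\Psi(\bar{\mathbf z})\le\psi_t$, $\Psi(\mathbf z)\ge\psi_t-\xi_t$ and $\sum_{e\ni v}F_e\le m_v$. Hence

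$$\begin{aligned}\Psi(\mathbf z')&=2\Psi(\bar{\mathbf z})-\Psi(\mathbf z)-2\sum_h\omega(h)\sum_vm_vG_{h,v}\\&\le\psi_t+\xi_t-2\sum_h\omega(h)\sum_{e=\{i,j\}}F_e(G_{h,i}+G_{h,j}).\end{aligned}\tag{4}$$

Consider a batch constraint $e=\{i,j\}$. Its slack changes by $\Delta=\sigma_e(\mathbf z')+\nu_e\in[\eta,2R]$. Choose the scale $h$ with $\Delta\le h<2\Delta$, and set the variables of $e$ at all other scales to zero. Since $\omega(h)\ge\omega(\nu_e)$, it suffices to obtain a contribution of at most $-\kappa\,\omega(h)F_e$ from the pair $(e,h)$ in (3) or (4).

*Case 1: $(e,h)$ is marked.* Take $a_{e,h}=1$. Since $\sigma_e(\mathbf z')\le h$ and $q\ge1/2$, we have $\ell_h(e,\mathbf z')\le1/8$. The bracket in (3) is at most $-1/8$.

*Case 2: $(e,h)$ is unmarked and $\Lambda_{h,i}(\mathbf z')+\Lambda_{h,j}(\mathbf z')\ge2L+1$.* Take $b_{e,h}=1$. The bracket is at most $-1$.

*Case 3: neither holds.* Take $a_{e,h}=b_{e,h}=0$. As $\|\pi_{h,i}-\pi_{h,j}\|_1\le3/2$, the walks of $i$ and $j$ can be coupled to share their endpoint with probability at least $1/4$. By Markov's inequality, their total length at $\mathbf z'$ exceeds $8(2L+1)$ with probability at most $1/8$. So, with probability at least $1/8$, they form a walk from $i$ to $j$ whose length at $\mathbf z'$ is at most $20L$.

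Define $f=\mathbf z'-\mathbf z$ on rows, $f=\mathbf z-\mathbf z'$ on columns, and $f(o)=0$. The slack of any edge $\{u,v\}$, including a ground edge, changes in absolute value by $|f(u)-f(v)|$. The absolute changes along a walk from $i$ to $j$ therefore sum to at least $|f(i)-f(j)|=\Delta>h/2$.

Apply Lemma 1 to the slacks along this walk, divided by $64h$ and counted with multiplicity. Since $D\ge0$ on all other outcomes, taking expectations gives $G_{h,i}+G_{h,j}\ge c_0/(8L^2)=\kappa/2$. This is the required contribution in (4). ■

The function $\Phi$ is continuous, affine in $\alpha$, and concave in $\mathbf z$ by Lemma 2. Both domains are compact and convex. By the minimax theorem, a single $\alpha$ satisfies Lemma 3 for all $\mathbf z'$. Including the tolerance in step 3 of Algorithm 1, we get

$$\psi_{t+1}\le\psi_t+2\xi_t-\kappa\sum_eF_e\,\omega(\nu_e).\tag{5}$$

It remains to check $\psi_1\le\bar\psi$. In case (a) the lengths vanish and each entropy is at most $L$, which suffices.

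In case (b), use $x^q\le\mathrm e\,(x+\mathrm e^{-L})$, valid for all $x\ge0$. Since $h<4R$, we have $h\,\mathrm e^{1-L}\le\eta$. The length term at one scale is thus at most $\mathrm eB/64+\eta M\le2B$. The point mass at $o$ has relative entropy $-\log\mu_o\le\eta/R$, so the entropy term at that scale is at most $4\eta M\le4B$. Hence $\psi_1\le6BS$.

Summing (5) and using $\psi_t\ge0$ gives $\sum F_e\,\omega(\nu_e)\le5\bar\psi/\kappa$. This proves both parts. ■

### C. Proof of Theorem 4.1

We need a proximity lemma. Its proof is the usual uncrossing argument of discrete convex analysis [18].

*Lemma 4:* Let $\mathbf z^\circ$ be a $\lambda$-cover. For any $H$ and $R>0$, some $\mathbf z'$ between $\mathbf z^\circ$ and $\mathbf z^\circ+R\mathbf 1$ satisfies the constraints of $H$ at reward $\lambda+R$, and

$$\langle\mathbf m,\mathbf z'\rangle-g_H(\lambda+R)\le\langle\mathbf m,\mathbf z^\circ\rangle-g_H(\lambda).$$

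*Proof:* Let $\mathbf z^*$ attain $g_H(\lambda+R)$, and put $\mathbf u=\mathbf z^*-\mathbf z^\circ$. Let $\varphi$ be projection onto $[0,R]$, and let $\chi(x)=x-\varphi(x)$. Both functions are nondecreasing and 1-Lipschitz. Moreover, $\varphi(R-x)=R-\varphi(x)$ and $\chi(R-x)=-\chi(x)$.

For $(i,j)\in H$, let $\sigma=z^\circ_i+z^\circ_j-\lambda+C_{ij}\ge0$. Feasibility of $\mathbf z^*$ says $u_i-(R-u_j)\ge-\sigma$. Applying each function to $u_i$ and $R-u_j$ gives

$$\varphi(u_i)+\varphi(u_j)\ge R-\sigma,\qquad\chi(u_i)+\chi(u_j)\ge-\sigma.$$

Thus $\mathbf z'=\mathbf z^\circ+\varphi(\mathbf u)$ is feasible on $H$ at $\lambda+R$. Likewise $\mathbf z''=\mathbf z^\circ+\chi(\mathbf u)\ge\min(\mathbf z^\circ,\mathbf z^*)\ge0$ is feasible on $H$ at $\lambda$. The claim follows from $\mathbf z'+\mathbf z''=\mathbf z^\circ+\mathbf z^*$ and $\langle\mathbf m,\mathbf z''\rangle\ge g_H(\lambda)$. ■

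*Accuracy.* During iteration $p$, we claim that $\mathbf z^p$ is a $\lambda_p$-cover and $\langle\mathbf m,\mathbf z^p\rangle\le\tau+5\eta$. This holds after step 4, by induction on $p$.

Call a sweep *light* if $|\mathbf F|<\eta/(2R)$. At the queried point $\mathbf z\ge\mathbf z^{p'}$, every violation is at most $R$. Entries with violation at least $\eta$ have a saturated endpoint. So the vector built after a light sweep is a $\lambda_p$-cover. Saturated vertices have total mass at most $2|\mathbf F|<\eta/R$. The two additions and the rounding therefore cost at most $\eta+\eta+2\eta$, and the claim survives the decrease of $\tau$.

When the loop ends, $\langle\mathbf m,\mathbf z^p\rangle\le\min_{Q_H}\langle\mathbf m,\mathbf z\rangle+6\eta$. Lemma 4 gives

$$\langle\mathbf m,\mathbf z^p\rangle-g_H(\lambda_p)\le\langle\mathbf m,\mathbf z^{p'}\rangle-g_H(\lambda_{p'})+6\eta.$$

This gap is zero at $p=0$ and cannot grow when $H$ grows. Since $p$ has at most $k$ nonzero digits, $g(\lambda_p)-g_H(\lambda_p)\le6k\eta\le\varepsilon/2$. Both functions are nondecreasing and 1-Lipschitz, and $2^{-k}\le\varepsilon/2$. Hence $g-g_H\le\varepsilon$ on all of $[0,1]$.

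For costs in $[0,1]$, the function $\mathrm{OPT}$ is convex, nondecreasing and 1-Lipschitz. Its conjugate is $g$, so

$$\mathrm{OPT}(s)=\max_{0\le\lambda\le1}\big(\lambda s-g(\lambda)\big).$$

The same identity holds for $\mathbf C^H$ with $g_H$ in place of $g$. The optimal cost for $\mathbf C^H$ is therefore at most $\mathrm{OPT}(s)+\varepsilon$. As $\mathbf C\le\mathbf C^H$, accuracy follows.

*Number of sweeps.* Within iteration $p$, the sets given to the strategy are nonempty and nested, and the batches meet the rules of the game. Every round but the last is completed.

The level $\tau$ starts at most $R$ above $\langle\mathbf m,\mathbf z^{p'}\rangle$ and never falls below that value. So there are at most $R/\eta$ light sweeps. By Theorem 3.1(a), there are $O((R/\eta)SL^3)$ others.

Each of the $k$ digit positions contributes $1/2$ to the sum of the values $R$. The total is thus $O(kSL^3/\eta)$, with $S=O(k)$, $L=O(\log(n/\varepsilon))$ and $1/\eta=O(k/\varepsilon)$. ■

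### D. Proof of Proposition 4.2

Write $P$ for any quantity bounded by a polynomial in $\log n$ and $1/\varepsilon$. There are $P$ rounds, so $|H|\le nP$ and every walk has at most $P$ edges. A constraint returned in the current game has slack at most $2R$ on its cube. All lengths, and all $1/\xi_t$, are therefore at most $P$.

We use two published results. A minimum-cost flow with $E$ arcs and integer data bounded by $U$, together with optimal potentials, can be found in time $E^{1+o(1)}\mathrm{polylog}(U)$ with high probability [19, 20]. The median absolute value of $O(\log(1/\delta))$ independent standard Cauchy projections estimates an $\ell_1$ norm within ten percent, with probability $1-\delta$ [21].

*Walks and marks.* Store only the batches and the choices $\alpha$. The walk update is a linear recursion with $O(n)$ terms per round and scale. Replaying it computes all $\Lambda_{h,v}(\mathbf z)$, or all projections of the $\pi_{h,v}$ on a given vector, in time $nP$. Fresh Cauchy projections with threshold $5/4$ give valid marks with high probability. The transposed recursion writes $\Psi$ or $\Phi(\alpha,\cdot)$, up to a constant, as

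$$A(\mathbf z)=\sum_e\rho_e\,\sigma_e(\mathbf z)^q,\qquad\rho_e\ge0,\quad\sum_e\rho_e\le P.$$

*Maximizing over $\mathbf z$.* Fix a tolerance $\xi=1/P$, and let $\bar A\le P$ bound $A$ on $Q_H$. Replace $x^q$ by an interpolant with $P$ linear pieces. After changing the signs of the column variables, maximizing $A(\mathbf z)-\theta\langle\mathbf m,\mathbf z\rangle$ over $Q_H$ becomes a concave piecewise-linear problem in differences of potentials. This is the dual of a minimum-cost flow with $nP$ arcs. The constraints have denominators polynomial in $n/\varepsilon$, and the objective coefficients can be rounded to such denominators. One flow computation thus gives a $\xi$-maximizer in $Q_H$.

The loop test is an exact computation of the same kind. It provides a point of $Q_H$ with $\langle\mathbf m,\mathbf z\rangle\le\tau-\eta$. Collect this point and the maximizers for $\theta$ on a grid of spacing $\xi$ in $[0,\bar A/\eta]$. Among their convex combinations satisfying $\langle\mathbf m,\mathbf z\rangle\le\tau$, maximize the average value of $A$. By duality, the value of this small linear program is

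$$\min_{\theta\ge0}\ \max_{\text{collected }\mathbf z}\big[A(\mathbf z)+\theta(\tau-\langle\mathbf m,\mathbf z\rangle)\big].$$

For $\theta\ge\bar A/\eta$, the point from the loop test gives at least $\bar A$. For smaller $\theta$, the maximizer at the nearest grid point gives at least $\max_KA-3\xi$, where $K$ is the current set, because $|\tau-\langle\mathbf m,\mathbf z\rangle|\le2$. By concavity, the combination is a $3\xi$-maximizer on $K$.

*Choosing $\alpha$.* This is needed only if the loop continues. The function $\max_{\mathbf z}\Phi(\alpha,\mathbf z)$ is convex, and an approximate maximizer gives an approximate subgradient with the same tolerance. In the norm defined by $\sum_{e,h}F_e(a_{e,h}^2+b_{e,h}^2)$, the diameter of the domain and the subgradient norms are at most $P$. Projection acts separately on each pair $(e,h)$. Projected subgradient descent therefore reaches tolerance $\xi_t$ in $P$ steps.

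Altogether we make $P$ flow computations on $nP$ arcs and do $nP$ other work. ■

### E. Proof of Theorem 4.3

*Part (a).* Put $M=\|\mathbf m\|_1$. For $\mathbf z\ge0$, write $\nu_{ij}=\lambda-C_{ij}-z_i-z_j$. A *graded sweep* calls $\mathrm{Sweep}(\mathbf z,\lambda-\theta)$ for the thresholds $\theta\in\{\eta,2\eta,4\eta,\dots\}$ not exceeding $\lambda$. It goes in decreasing order and uses the remaining capacities each time. Let $\mathbf F$ be the combined subplan.

Let $y_v$ be the threshold at which $v$ became saturated, or zero if it did not. All mass at $v$ was shipped on entries with violation at least $y_v$, so $\langle\mathbf m,\mathbf y\rangle\le2\sum F_e\nu_e$. An entry with $\theta\le\nu_{ij}<2\theta$ has a saturated endpoint after the call at $\theta$, so $\nu_{ij}\le2(y_i+y_j)$. Hence $\mathbf z+2\mathbf y+(\eta/2)\mathbf 1$ is a $\lambda$-cover, and

$$g(\lambda)\le\langle\mathbf m,\mathbf z\rangle+4\sum_eF_e\nu_e+\eta M/2.\tag{6}$$

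First take $\mathbf z=\mathbf 0$ and $\eta=1$. By integrality, the last term of (6) is unnecessary, so we obtain a number $A$ with $A\le g(\lambda)\le4A$. If $A=0$, return the zero plan. Otherwise $g(\lambda)\ge\min_vm_v$. Set

$$\gamma=\varepsilon A/6,\qquad\eta=2\gamma/M,\qquad R=\lambda,\qquad B=4A.$$

Then $\eta M\le B$ and $1\le R/\eta\le12N\Gamma/\varepsilon$.

Start with $H=\emptyset$ and $\tau=B$. Play strategy (b) on the set of $\mathbf z\in[0,\lambda]^V$ that satisfy the constraints of $H$ and $\langle\mathbf m,\mathbf z\rangle\le\tau$. Answer each point with a graded sweep and add its support to $H$. Whenever $\sum F_e\nu_e<\gamma$, lower $\tau$ by $\gamma$. By (6), the inequality $g(\lambda)\le\tau+6\gamma$ is preserved.

Stop when the set is empty. Some optimal cover for $H$ lies in $[0,\lambda]^V$, so at that point $g_H(\lambda)>\tau\ge(1-\varepsilon)g(\lambda)$. Return an optimal subplan on $H$.

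At most $B/\gamma+1$ rounds lower $\tau$. Theorem 3.1(b) bounds the others by $O(BSL^2/\gamma)$. Each round uses at most $S$ sweeps, giving $O(S^2L^2/\varepsilon)$ in total.

*Part (b).* Let $\delta=1/\lceil2/\varepsilon\rceil$ and $s'=(1-\delta)s$. Consider the rewards $\lambda\in\{1,1+\delta,1+2\delta,\dots,\Gamma/\delta\}$. After multiplying costs and rewards by $1/\delta$, part (a) applies with accuracy $\delta$ and range $\Gamma/\delta^2$. Since $g(\lambda)\ge\lambda s-\mathrm{OPT}(s)$, its output $\mathbf X_\lambda$ satisfies

$$\langle\mathbf C,\mathbf X_\lambda\rangle\le\mathrm{OPT}(s)+\lambda(|\mathbf X_\lambda|-s').\tag{7}$$

The plan $\mathbf X_1$ uses only zero-cost entries, so we are done if $|\mathbf X_1|\ge s'$. Next suppose $|\mathbf X_\lambda|<s'$ at $\lambda=\Gamma/\delta$. Then (7) bounds its cost by $\mathrm{OPT}(s)$. As $\mathrm{OPT}(s)\le\Gamma s$, it also gives $|\mathbf X_\lambda|\ge s'-\delta s$, and we are done.

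Otherwise, bisection finds neighboring rewards $\lambda<\lambda'$ with

$$d=s'-|\mathbf X_\lambda|>0,\qquad d'=|\mathbf X_{\lambda'}|-s'\ge0,$$

using $O(\log(\Gamma/\varepsilon))$ calls to part (a). Choose $\beta\in[0,1]$ with $\beta\lambda d=(1-\beta)\lambda'd'$. By (7), the subplan $\beta\mathbf X_\lambda+(1-\beta)\mathbf X_{\lambda'}$ costs at most $\mathrm{OPT}(s)$. Its mass is

$$s'-\beta d\,(1-\lambda/\lambda')\ge s'-\delta s\ge(1-\varepsilon)s.\qquad■$$

### F. Proof of Theorem 5.1

*Part (a).* Use unit masses, $M=2n$, $R=1$ and $\eta=\varepsilon/3$. Start with $H=\emptyset$ and $\tau=n$. Play strategy (a) on the fractional vertex covers $\mathbf z\in[0,1]^V$ of $H$ with $\sum_vz_v\le\tau$.

Given $\mathbf z$ and $\theta\in[0,1]$, let

$$I=\{i:z_i+\eta\le\theta\},\qquad J=\{j:z_j\le1-\theta\}.$$

On average over $\theta$, at most $\tau+\eta n$ vertices lie outside $I\cup J$. Choose a $\theta$ meeting this bound and query $(I,J)$. Every returned edge has $z_i+z_j\le1-\eta$, so the answer is a valid batch. Add it to $H$.

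If the answer has fewer than $\eta n/2$ edges, its endpoints and the vertices outside $I\cup J$ form a cover of $G$ of size at most $\tau+2\eta n$. In that case, lower $\tau$ by $\eta n$. The maximum matching size of $G$ is thus always at most $\tau+3\eta n$.

When the set of covers becomes empty, König's theorem gives a matching in $H$ of size greater than $\tau$. This is the required matching. At most $1/\eta+1$ queries lower $\tau$. By Theorem 3.1(a), the answers contain $O(nSL^3)$ edges in total, so there are $O(SL^3/\eta)$ other queries.

*Part (b).* Divide each side into $p$ ordered blocks of size $d$. Join every row to all columns in later blocks. Within each pair of equally numbered blocks, add an independent uniformly random perfect matching. The greedy oracle scans the edges between different blocks first, in a fixed order.

After that part of the scan, at most one block number has both a free queried row and a free queried column. This number depends only on the query. Each answer is therefore determined by the query and one hidden matching, which we reveal in full. After fewer than $p$ queries, the matching of some block $b$ is still uniformly random given the history.

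The rows before block $b$ and the columns after it number $n-d$, and they cover every edge outside that hidden matching. Any matching of size at least $n-\varepsilon n>n-d$ must therefore contain one of its edges. The algorithm can name such an edge correctly with probability at most $1/d$. Averaging over the hidden matchings gives a fixed graph with the same bound. ■
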